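\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algorithmicx,algpascal}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\col}[1]{\text{col}\left(#1\right)}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\yini}{\mathbf{y}_\text{ini}}
\newtheorem{lm}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf Data-Driven Prediction from Independent Noisy Experiments: Minimax Error Rates and an Imaginary-Noise Predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predictors based on the fundamental lemma combine recorded trajectories with a weight vector $g$. Their mean-squared error has been expressed through $g$ and the matrix $\Gamma$ that continues free responses, but that expression treats $g$ as independent of the noise and $\Gamma$ as known. This paper determines what the data alone allow, for independent experiments, white Gaussian output noise of known variance, and unknown system order. Let $d\geq2$ be the number of past output values, and $N\geq d$ the number of trajectories left after the inputs are matched. Under norm bounds on $g$ and on a row of $\Gamma$, the minimax error of one-step prediction is found up to absolute constants, with no rank or signal-to-noise condition. If the bound on $\Gamma$ is at least one, the result extends to horizons nearly proportional to the past window. When both bounds are at least one, not knowing $\Gamma$ costs a factor of order $\sqrt{Nd}/\log^2d$, whereas the usual regularized predictors lose at least a factor of order $N$ for $N\gg d$. The optimal rate is attained in closed form by adding imaginary noise to the data and applying a band-limited pseudoinverse.
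\end{abstract}

\section{Introduction}

By the fundamental lemma \cite{Willems,MD}, every trajectory of a linear system is a combination of sufficiently rich recorded trajectories. With noisy outputs, the weight vector $g$ of this combination has to be estimated. The accuracy of the resulting prediction decides how far the constraints of a predictive controller must be tightened.

Yin, Iannelli, and Smith \cite{YIS} identified the two quantities that govern this accuracy: the vector $g$, and the matrix $\Gamma$ that maps the past of a free response to its future. If $\norm{g}=G$, a row of $\Gamma$ has norm $R$, and the noise variance is $\sigma^2$, their error variance for that row is
\begin{equation}
\sigma^2\left(G^2+R^2+G^2R^2\right).
\label{eq:bench}
\end{equation}
From this they derived confidence regions and a minimum mean-squared error (MSE) predictor. The expression is exact when $\Gamma$ is known and $g$ does not depend on the noise. In practice both come from the same noisy data. This leaves open whether any data-driven predictor attains (\ref{eq:bench}), and what the minimum MSE is otherwise.

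Later work gives error bounds for bounded noise below the smallest relevant singular value of the data \cite{KMO}, confidence bounds for independent samples of a Gaussian behavior \cite{Sasfi}, and Cram\'er--Rao type limits for predictive control with measured states \cite{He}. Attenuation of the subspace predictor is discussed in \cite{Mazare}.

In statistics, $g$ and $\Gamma$ correspond to the unit and time weights of synthetic control methods \cite{SDID}. Upper bounds are known for exactly or approximately low-rank signals \cite{ASS,Hirshberg}, and minimax rates for a missing entry are known for one or two factors \cite{Zhu}. Minimax prediction with noisy covariates is studied in \cite{CME} for an error averaged over the covariate distribution.

In this paper, the minimax MSE is determined from the bounds $G$ and $R$ alone, for independent experiments with white Gaussian output noise of known variance. Let $d$ be the number of past output values and $N$ the number of trajectories minus the number of input constraints, with $2\leq d\leq N$. For one-step prediction and $R\geq1$, the minimax MSE is, up to absolute constants,
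\begin{equation}
\sigma^2R^2\left(1+\frac{\sqrt{Nd}\,G^2}{\log^2\big(\ee+\min\{d,\sqrt{Nd}\,G^2\}\big)}\right).
\label{eq:intro}
\end{equation}
The same rate holds for each entry of a longer prediction, if the horizon is at most a third of the past window and at most a small multiple of $d/\log d$. Theorem~\ref{thm:main} also gives the one-step rate for $R<1$. In comparison, the regularized predictors in \cite{YIS} have worst-case MSE at least of order $\sigma^2NG^2R^2$ for large $N$, however they are tuned.

The logarithm in (\ref{eq:intro}) has a concrete meaning. In large dimensions, a low-rank signal with singular values below $\sigma(Nd)^{1/4}$ leaves no outlier in the spectrum of the data \cite{BGN}. When $G,R\geq1$, the optimal predictor still resolves modes that are weaker than this by a factor of order $\log d$, and no predictor does better in the worst case.

Two ideas are borrowed. Canceling Gaussian measurement error by imaginary noise is due to Stefanski and Cook \cite{Stef,SC}. Approximation by estimable functions, paired with moment matching, is a known route to sharp rates for functionals \cite{CL}; see \cite{KV,Lu} for regression with exact covariates. The new ingredients are a variance bound for band-limited matrix functions that is uniform over all signal matrices, and a lower bound that hides the prediction at the end of a chain of weak modes.

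\textit{Notation.} Vector norms are Euclidean, $\norm{\cdot}$ and $\norm{\cdot}_F$ are the spectral and Frobenius norms of matrices, and $e_i$ are coordinate vectors. Vertical stacking is written $\col{\cdot}$. The transpose $^\T$ never includes conjugation. The letters $K$ and $c$ stand for large and small positive absolute constants that may change between occurrences.

\section{The Data-Driven Prediction Problem}

\subsection{Problem Statement}

The setting is that of \cite{YIS}. The observable system
\begin{equation}
x_{t+1}=Ax_t+Bu_t,\quad y_t=Cx_t+Du_t+w_t
\end{equation}
has $n_u$ inputs, $n_y$ outputs, and i.i.d.\ noise $w_t\sim\mathcal N(0,\sigma^2\I)$ with known $\sigma$. Its matrices and order are unknown, and its lag is at most $L_0$. The signal matrix $Z=\col{U_p,U_f,Y_p,Y_f}$ holds $M$ non-overlapping trajectories of length $L=L_0+L'$, split into $L_0$ past and $L'$ future samples. The inputs are deterministic, and $U=\col{U_p,U_f}$ has full row rank. Define
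\begin{equation}
d=n_yL_0,\quad N=M-n_uL,\quad \kappa=(Nd)^{1/4}.
\end{equation}
It is assumed throughout that $N\geq d$.

A query consists of inputs $\bar{\mathbf u}=\col{\mathbf u_\text{ini},\mathbf u}$ and past outputs $\yini$, measured with fresh noise. Its noise-free future output $\mathbf y^0$ is to be predicted. With a superscript $0$ marking noise-free quantities, it is assumed that
\begin{equation}
Z^0g=\col{\bar{\mathbf u},\yini^0,\mathbf y^0}
\label{eq:g}
\end{equation}
for some $g$. The rank condition of the fundamental lemma guarantees (\ref{eq:g}), but is not required.

Fix an entry $j$ of the prediction, and let $\gamma^\T$ be row $j$ of
\begin{equation*}
\Gamma=\col{CA^{L_0},\dots,CA^{L-1}}\col{C,\dots,CA^{L_0-1}}^\dagger .
\end{equation*}
For the given $U$, an \emph{instance} is a system, $M$ initial states, and a query. Let $\mathcal C(G,R)$ contain the instances with $\norm\gamma\leq R$ for which (\ref{eq:g}) has a solution with $\norm g\leq G$. The quantity of interest is
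\begin{equation}
\text{MSE}^\star(G,R)=\inf_{\hat{\mathbf y}}\ \sup_{\mathcal C(G,R)}\E\big(\hat{\mathbf y}_j-\mathbf y^0_j\big)^2 .
\end{equation}
The infimum is over all possibly randomized functions of $(Z,\bar{\mathbf u},\yini)$, including those that first identify a model.

\subsection{Elimination of the Inputs}

Let the columns of $\Pi\in\mathbb R^{M\times N}$ be an orthonormal basis of $\ker U$. Then $g=g_u+\Pi g_\perp$, where $g_u=U^\dagger\bar{\mathbf u}$ is known and $\norm g^2=\norm{g_u}^2+\norm{g_\perp}^2$. Put $X=Y_p^0\Pi$. The columns of $Z^0\Pi$ are free responses, so $Y_f^0\Pi=\Gamma X$. Therefore
\begin{equation}
\mathbf y^0_j=(Y_f^0g_u)_j+\theta,\qquad \theta=\gamma^\T Xg_\perp .
\end{equation}
The observable quantities $Y=Y_p\Pi$, $\hat a=\yini-Y_pg_u$, and $\hat b=(Y_f\Pi)^\T e_j$ satisfy
\begin{equation}
\begin{gathered}
Y=X+E,\quad \hat a=a+\epsilon_a,\quad \hat b=b+\epsilon_b,\\
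a=Xg_\perp,\quad b=X^\T\gamma .
\end{gathered}
\label{eq:red}
\end{equation}
Because $\Pi^\T g_u=0$, the entries of $E$, $\epsilon_a$, $\epsilon_b$ and the noise in $Y_fg_u$ are independent. The entries of $E$ and $\epsilon_b$ have variance $\sigma^2$. Those of $\epsilon_a$ have variance $\nu\sigma^2$, where $\nu=1+\norm{g_u}^2$.

If $\Gamma$ is known, $(Y_fg_u)_j+\gamma^\T\hat a$ has MSE at most (\ref{eq:bench}). Any excess over (\ref{eq:bench}) is thus the cost of not knowing $\Gamma$. The reduction has the following converse.

\begin{lm}
Let $L'\leq L_0$ and $d_1=n_y\lfloor L_0/L'\rfloor$. Every triple $(X,g_\perp,\gamma)$ with $X\in\mathbb R^{d_1\times N}$, $\norm{g_\perp}\leq G$, and $\norm\gamma\leq R$ arises from an instance in $\mathcal C(G,R)$ with $\bar{\mathbf u}=0$ and $\mathbf y_j^0=\theta$. Its data consist of (\ref{eq:red}) with $\nu=1$, together with independent pure noise.
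\label{lm:embed}
\end{lm}
\begin{proof}
Let entry $j$ be channel $j_0$ at time $t_0\in\{0,\dots,L'-1\}$, and let $m=\lfloor L_0/L'\rfloor$. Take $B=0$, $D=0$, and the noise-free recursion
\begin{equation*}
y_t=e_{j_0}\gamma^\T\col{y_{t-L'},y_{t-2L'},\dots,y_{t-mL'}},\quad t\geq0,
\end{equation*}
with state $\col{y_t,\dots,y_{t+L_0-1}}$. The system is observable with lag $L_0$, and its past outputs can be chosen freely. Put $X\Pi^\T$ in the rows of $Y_p^0$ at times $t_0-L',\dots,t_0-mL'$ and zeros elsewhere, and take $g=\Pi g_\perp$. Row $j$ of $Y_f^0$ is then $b^\T\Pi^\T$, and its other rows vanish.
\end{proof}

\subsection{Existing Predictors}

The subspace predictor, the quadratic programs of the signal matrix model and of Wasserstein distance minimization, and the minimum-MSE predictor of \cite{YIS} all return $Y_f\hat g$. Here $\hat g$ is either $\col{U,Y_p}^\dagger\col{\bar{\mathbf u},\yini}$ or the solution of
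\begin{equation}
\min_g\ \delta^\T Q\delta+\lambda\norm g^2\quad\text{s.t. } Ug=\bar{\mathbf u},\ \delta=Y_pg-\yini .
\label{eq:uni}
\end{equation}

\begin{prop}
Let $L'\leq L_0$ and $N\min\{1,G^2,R^2\}\geq Kd$. There is an instance in $\mathcal C(G,R)$ on which all these predictors have MSE at least $\sigma^2NG^2R^2/18$. This holds even if $Q\succeq0$ and $\lambda>0$ depend on the data and on the true system.
\label{prop:old}
\end{prop}
\begin{proof}
Scale to $\sigma=1$. Lemma~\ref{lm:embed} gives an instance with $X=\sqrt Nve_1^\T\in\mathbb R^{d\times N}$, $g_\perp=Ge_1$, and $\gamma=Rv$ for a coordinate vector $v$. Thus $\theta=\sqrt NGR$. Write $\hat g=\Pi\hat g_\perp$. The vector $\hat g_\perp$ lies in the row space of $Y$. Also $\norm{\hat g_\perp}\leq\norm{Y^\dagger\hat a}$, since $Y^\dagger\hat a$ gives $\delta=0$. Hence
\begin{equation*}
\hat{\mathbf y}_j^2\leq (Y\hat b)^\T(YY^\T)^{-1}Y\hat b\cdot\hat a^\T(YY^\T)^{-1}\hat a .
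\end{equation*}
With probability at least $1/2$, the quantities $YY^\T/N$, $Y\hat b/(NR)$, and $\hat a/(\sqrt NG)$ differ from $\I+vv^\T$, $v$, and $v$ by at most a constant times $\sqrt{d/(N\min\{1,G^2,R^2\})}$. This follows from the Gaussian norm bound recalled in Lemma~\ref{lm:rm}. At these three limits the right side equals $\theta^2/4$. For large $K$ it follows that $|\hat{\mathbf y}_j|\leq2\theta/3$ on this event.
\end{proof}

\section{Prediction with Imaginary Noise}

In this section, a predictor that avoids this attenuation is constructed, and its MSE is bounded for every instance.

\subsection{The Predictor}

Let $r(x)=4\sin^2(x/2)/x^2$. The function $1/x$ in the pseudoinverse is replaced by the entire function $f(x)=(1-r(x))/x$. For a complex $d\times N$ matrix $W$, the power series of $f$ defines
\begin{equation}
\Phi(W)=W^\T\sum_{m\geq0}\frac{2(-1)^m}{(2m+4)!}\,(WW^\T)^m .
\label{eq:phi}
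\end{equation}
Algorithm~\ref{al:1} applies $\Phi$ to the data after adding imaginary noise. It is linear in the query and needs one function of a $d\times d$ matrix, which is computed offline.

\begin{algorithm}[htb]
\caption{The imaginary-noise predictor}
\begin{algorithmic}[1]
\State \textbf{Given:} $Z$, $\sigma$, and $\rho\in(0,d]$. Set $\tau=\sigma\kappa/\rho$.
\State Draw $E'\in\mathbb R^{d\times N}$ with i.i.d.\ $\mathcal N(0,\sigma^2)$ entries.
\State Compute $\hat\Phi=\tau^{-1}\Phi\big((Y_p\Pi+\ii E')/\tau\big)$.
\State \textbf{Input:} $\bar{\mathbf u}$, $\yini$. Set $g_u=U^\dagger\bar{\mathbf u}$.
\State Compute $\hat g=g_u+\Pi\,\text{Re}(\hat\Phi)(\yini-Y_pg_u)$.
\State \textbf{Output:} $\hat{\mathbf y}=Y_f\hat g$.
\end{algorithmic}
\label{al:1}
\end{algorithm}

\subsection{Derivation of the Error Bound}

The total noise is $\Xi=E+\ii E'$. Although $\norm{EE^\T}$ is of order $\sigma^2N$, the next lemma shows that $\norm{\Xi\Xi^\T}$ is only of order $\sigma^2\sqrt{Nd}$. Write $\Xi=[\Xi_1\ \Xi_2]$ with $\Xi_1$ square, and let
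\begin{equation*}
\Lambda=\frac1\sigma\max\left\{\frac{\norm\Xi}{\sqrt N},\frac{\norm{\Xi_1}}{\sqrt d},\frac{\norm{\Xi\Xi^\T}^{1/2}}{\kappa}\right\}.
\end{equation*}

\begin{lm}
For $1\leq m\leq10d$ and $x\geq0$,
\begin{equation*}
\E\Lambda^m\leq K^m,\qquad \E(1+\Lambda)^2\ee^{x\Lambda}\leq K\ee^{K(x+x^2/d)}.
\end{equation*}
\label{lm:rm}
\end{lm}
\begin{proof}
Let $\sigma=1$. For an $n\times N$ standard Gaussian matrix $W$, the eigenvalues of $(WW^\T)^{1/2}$ lie within $\sqrt n+t$ of $\sqrt N$ with probability at least $1-2\ee^{-t^2/2}$ \cite[Cor.~5.35]{Versh}. Apply this to $W=\col{E,E'}$ and to its first $d$ columns. With $P=[\I\ \ii\I]$ we have $\Xi=PW$ and $PP^\T=0$, so $\Xi\Xi^\T=P(WW^\T-N\I)P^\T$. Its norm is at most $2\delta(2\sqrt N+\delta)$, where $\delta=\sqrt{2d}+t$. Thus $\Lambda\leq K(1+t/\sqrt d)$ with probability at least $1-4\ee^{-t^2/2}$. Integrating this tail gives both claims.
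\end{proof}

The following estimates hold for every $X$, whatever its norm or rank. The symbol $\mathcal E$ denotes any factor bounded by $K\ee^{K\rho}$.

\begin{lm}
Let $\tau=1$, so that $\sigma\kappa=\rho\leq d$, and put $q=\sigma^2(1+N\sigma^2)$. Then
\begin{subequations}
\begin{align}
\E|b^\T\hat\Phi a-\theta|^2&\leq(4+\mathcal Eq)\norm{g_\perp}^2\norm\gamma^2,\label{eq:m1}\\
\E\norm{\hat\Phi^\T b}^2&\leq(1+\mathcal Edq)\norm\gamma^2,\label{eq:m2}\\
\E\norm{\hat\Phi a}^2&\leq(1+\mathcal EN\sigma^2)\norm{g_\perp}^2,\label{eq:m3}\\
\sigma^2\E\norm{\hat\Phi}_F^2&\leq\mathcal Edq.\label{eq:m4}
\end{align}
\end{subequations}
\label{lm:mom}
\end{lm}
\begin{proof}
\emph{1) The mean.} The map $\Phi$ is entire with $\norm{\Phi(W)}\leq\ee^{\norm W}$, and $\ee^{\ii\phi}\Xi$ has the same law as $\Xi$. Averaging over $\phi$ gives $\E\hat\Phi=\Phi(X)$. Since $0\leq r\leq1$ and $|xr(x)|\leq2$ on $\mathbb R$, the singular value decomposition yields
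\begin{equation}
\norm{X\Phi(X)},\norm{\Phi(X)X}\leq1,\quad\norm{X-X\Phi(X)X}\leq2 .
\label{eq:bias}
\end{equation}

\emph{2) An adapted norm.} After a real orthogonal change of columns, $X=[X_1\ 0]$ with $X_1$ square. The last $N-d$ entries of $g_\perp$ can be set to zero. Let
\begin{equation*}
\mathcal H(W)=\begin{bmatrix}0&W\\W^\T&0\end{bmatrix},\quad H_0=\mathcal H(X),\quad\Delta=\mathcal H(\Xi),
\end{equation*}
and $H=H_0+\Delta$. Then $f(H)=\mathcal H(\hat\Phi^\T)$. Fix $\Xi$ and put $\omega=1+2\rho\Lambda$. We have $\norm{\Xi_1}\leq\omega$ and $\norm{\Xi_2\Xi_2^\T}\leq\norm{\Xi\Xi^\T}+\norm{\Xi_1}^2\leq\omega^2$. For $\zeta=(\zeta_0,\zeta_1,\zeta_2)\in\mathbb C^d\times\mathbb C^d\times\mathbb C^{N-d}$, define
\begin{equation*}
\norm\zeta_*^2=\norm{\zeta_0}^2+\norm{\zeta_1}^2+\frac{\norm{\Xi_2\zeta_2}^2}{\omega^2}+\frac{\norm{\zeta_2}^2}{\norm\Xi^2}.
\end{equation*}
From $\Delta\zeta=(\Xi_1\zeta_1+\Xi_2\zeta_2,\Xi_1^\T\zeta_0,\Xi_2^\T\zeta_0)$ we get
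\begin{equation*}
\norm{\Delta\zeta}_*^2\leq2\omega^2\norm{\zeta_1}^2+2\norm{\Xi_2\zeta_2}^2+(2\omega^2+1)\norm{\zeta_0}^2,
\end{equation*}
so $\norm\Delta_*\leq2\omega$. The matrix $\ee^{\ii tH_0}$ acts unitarily on $(\zeta_0,\zeta_1)$ and fixes $\zeta_2$, so it preserves $\norm\cdot_*$. The Lie product formula then gives
\begin{equation}
\norm{\ee^{\ii tH}}_*\leq\ee^{2\omega},\qquad|t|\leq1 .
\label{eq:exp}
\end{equation}

\emph{3) The derivative.} The functions $f_m(x)=x^mf(x)$ satisfy
\begin{align*}
f_0(x)&=\textstyle\int_0^1(1-t)^2\sin(tx)\,dt,\\
f_1(x)&=1-2\textstyle\int_0^1(1-t)\cos(tx)\,dt,\\
f_2(x)&=x-2\textstyle\int_0^1\sin(tx)\,dt .
\end{align*}
With (\ref{eq:exp}) and $f(H)H_0=f_1(H)-f(H)\Delta$, this shows
\begin{equation}
\norm{f(H)}_*+\norm{f(H)H_0}_*\leq K\ee^{K\omega}.
\label{eq:size}
\end{equation}
Let $\dot f_m$ be the derivative of $f_m(H)$ in a direction $\dot H=\mathcal H(\dot\Xi)$. Call an expression \emph{regular} if it equals $\iint\ee^{\ii sH}\dot H\ee^{\ii tH}d\mu(s,t)$ for a fixed finite complex measure $\mu$ on $[-1,1]^2$. The derivative of $\ee^{\ii tH}$ is $\ii\int_0^t\ee^{\ii sH}\dot H\ee^{\ii(t-s)H}ds$, so $\dot f_0,\dot f_1,\dot f_2$ are regular. By the product rule, so are
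\begin{gather*}
H\dot f_0=\dot f_1-\dot Hf_0(H),\qquad\dot f_0H=\dot f_1-f_0(H)\dot H,\\
H\dot f_0H=\dot f_2-\dot Hf_1(H)-f_1(H)\dot H .
\end{gather*}
Each of the two terms in $\eta^\T\dot H\zeta$ contains $\eta_0$ or $\zeta_0$ as a factor. Hence
\begin{equation*}
|\eta^\T\dot H\zeta|\leq2(1+\norm\Xi)\norm{\dot\Xi}_F\norm\eta_*\norm\zeta_* .
\end{equation*}
Now let $\eta,\zeta$ be fixed vectors with $\eta_2=\zeta_2=0$, and let $m,n\in\{0,1\}$. Substitute $H_0=H-\Delta$ and use (\ref{eq:exp}), $H^\T=H$, and $\Delta^\T=\Delta$. This gives
\begin{equation*}
|\eta^\T H_0^m\dot f_0H_0^n\zeta|\leq K\ee^{K\omega}(1+\norm\Xi)\norm{\dot\Xi}_F\norm\eta\norm\zeta .
\end{equation*}
Apply the Gaussian Poincar\'e inequality $\text{var}(F)\leq\sigma^2\E\norm{\nabla F}^2$ in the variables $(E,E')$. By Lemma~\ref{lm:rm} and $\rho\leq d$,
\begin{equation}
\text{var}\big(\eta^\T H_0^mf(H)H_0^n\zeta\big)\leq\mathcal Eq\norm\eta^2\norm\zeta^2 .
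\label{eq:var}
\end{equation}

\emph{4) The four bounds.} Let $\tilde\gamma=\col{\gamma,0}$ and $\tilde g=\col{0,g_\perp}$. Then $f(H)H_0\tilde\gamma=\text{col}(\hat\Phi^\T b,0)$, $f(H)H_0\tilde g=\text{col}(0,\hat\Phi a)$, and $\tilde\gamma^\T H_0f(H)H_0\tilde g=b^\T\hat\Phi a$. Thus (\ref{eq:bias}) and (\ref{eq:var}) give (\ref{eq:m1}), and summing over $d$ coordinates gives (\ref{eq:m2}).

In the same way, the first $d$ entries of $\hat\Phi a$ contribute at most $(1+\mathcal Edq)\norm{g_\perp}^2$, and
\begin{equation}
dq=d\sigma^2+\rho^4\leq(1+\rho^2)N\sigma^2 .
\label{eq:dq}
\end{equation}
By (\ref{eq:size}), the other entries have joint norm at most $K\ee^{K\omega}\norm\Xi\norm{g_\perp}$, and each of the $d$ columns of $\hat\Phi$ has norm at most $K\ee^{K\omega}(1+\norm\Xi)$. Lemma~\ref{lm:rm} now gives (\ref{eq:m3}) and (\ref{eq:m4}).
\end{proof}

\begin{thm}
For $N\geq d$, $0<\rho\leq d$, any horizon $L'$, and every instance in $\mathcal C(G,R)$, Algorithm~\ref{al:1} satisfies
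\begin{multline}
\frac{\E(\hat{\mathbf y}_j-\mathbf y_j^0)^2}{\sigma^2}\leq G^2+R^2+G^2R^2+K\frac{\kappa^2G^2R^2}{\rho^2}\\
+K\ee^{K\rho}(1+R^2)\left(\frac{NG^2+d}{\kappa^2}\rho^2+\rho^4\right).
\label{eq:up}
\end{multline}
\label{thm:up}
\end{thm}
\begin{proof}
Rescale the outputs so that $\tau=1$ and $\sigma=\rho/\kappa$. With $\Phi_r=\text{Re}\,\hat\Phi$, the error is the sum of the noise in $(Y_fg_u)_j$ and of
\begin{equation*}
b^\T\Phi_ra-\theta,\quad b^\T\Phi_r\epsilon_a,\quad\epsilon_b^\T\Phi_ra,\quad\epsilon_b^\T\Phi_r\epsilon_a .
\end{equation*}
These five terms are orthogonal in $L^2$. By Lemma~\ref{lm:mom}, the left side of (\ref{eq:up}) is at most
\begin{multline*}
G^2+\nu R^2+4G^2R^2/\sigma^2+\mathcal EG^2R^2\\
+\mathcal E(1+R^2)(N\sigma^2G^2+\nu dq).
\end{multline*}
Use $\nu\leq1+G^2$ and (\ref{eq:dq}). The term $\mathcal EG^2R^2$ is at most $KG^2R^2/\sigma^2$ if $\rho\leq1$, and at most $\mathcal EN\sigma^2G^2R^2$ if $\rho>1$. Substituting $\sigma=\rho/\kappa$ gives (\ref{eq:up}).
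\end{proof}

\begin{rmk}
Theorem~\ref{thm:up} covers Page matrices. It also extends to Gaussian noise with any known covariance bounded by $\bar\sigma^2\I$: adding independent real noise makes it white with variance $\bar\sigma^2$. For a Hankel matrix, $\bar\sigma^2=L\sigma^2$ suffices. No optimality is claimed for data from a single long experiment.
\end{rmk}

\section{Lower Bound Analysis}

This section concerns model (\ref{eq:red}) with $\sigma=\nu=1$, and $g$ is written for $g_\perp$. Two distributions $\pi_\pm$ of $(X,a,b)$ are called a \emph{hard pair of level $\theta_0$} if:
\begin{enumerate}
\item with probability at least $0.99$ under $\pi_\pm$, we have $a=Xg$ and $b=X^\T\gamma$ with $\norm g\leq G$, $\norm\gamma\leq R$, and $\gamma^\T Xg=\pm\theta_0$;
\item the induced laws $\mathbb P_\pm$ of $(Y,\hat a,\hat b)$ are within $0.6$ in total variation.
\end{enumerate}
Every estimate then satisfies $\mathbb P_+(\hat\theta\leq0)+\mathbb P_-(\hat\theta>0)\geq0.4$. Its worst-case MSE is therefore at least $0.19\,\theta_0^2$.

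\subsection{A Chain of Weak Modes}

The main construction links $b$ to $a$ through $k$ layers of random modes. The prediction decreases only as $1/k$, while the information about its sign decreases geometrically. Define
\begin{equation}
h=\min\{1,R^2\}\min\{d,\kappa^2G^2\}.
\end{equation}

\begin{lm}
There is an absolute constant $d_0$ such that, for $d_0\leq d\leq N$, a hard pair of level $\theta_0\geq c\kappa GR/\log(\ee+h)$ exists.
\label{lm:chain}
\end{lm}
\begin{proof}
\emph{1) Construction.} Absolute constants $\varepsilon\in(0,1)$ and $k_0\geq2$ are fixed below. Put $k=\lceil k_0+\log_2(1+\sqrt h)\rceil\leq K\log d$ and
\begin{equation*}
s^2=\varepsilon\kappa^2,\quad\alpha=\frac{Gs}{2\sqrt k},\quad\beta=\frac{Rs}{2\sqrt k}.
\end{equation*}
For $1\leq i\leq k$, let $V_i\in\mathbb R^{d\times2}$ and $W_i\in\mathbb R^{N\times2}$ have independent $\mathcal N(0,1/d)$ and $\mathcal N(0,1/N)$ entries. Set $V_0=0$ and $W_{k+1}=0$. Let $J$ be the planar rotation by $\pi/2$, let $v=\ee^{\phi J}e_1$, and define
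\begin{equation*}
X=s\sum_{i=1}^kV_i(W_i+W_{i+1})^\T,\quad a=\alpha V_kv,\quad b=\beta W_1e_1 .
\end{equation*}
Take the minimum-norm solutions of
\begin{equation}
W_i^\T g=(-1)^{k-i}\frac\alpha sv,\qquad V_i^\T\gamma=(-1)^{i-1}\frac\beta se_1 .
\label{eq:sol}
\end{equation}
Then $Xg=a$, $X^\T\gamma=b$, and $\theta=(-1)^{k-1}GRs\cos\phi/(4k)$. For $d\geq d_0$, each of $V=[V_1\cdots V_k]$ and $[W_1\cdots W_k]$ has smallest singular value at least $1/2$ with probability at least $0.995$. In that case $\norm g\leq G$ and $\norm\gamma\leq R$.

The pair is given by $\phi\in\{0,\pi\}$. Let $F$ be a smooth, compactly supported function of $(Y,\hat a,\hat b)$ with $|F|\leq1$, and let $\psi(\phi)=\E F$. It suffices to prove $|\psi'|\leq1/\pi$ for all such $F$.

\emph{2) Integration by parts.} Add independent imaginary copies to the three noises, obtaining $\Xi$, $\xi_a$, and $\xi_b$. The function $F$ does not depend on the copies. Let $\xi$ be an entry of these complex noises and $\partial F$ the corresponding partial derivative. Let $T$ be a polynomial in the $V_i$, the $W_i$, and the complex noises, without conjugates. Gaussian integration by parts in $\text{Re}\,\xi$ and $\text{Im}\,\xi$ gives
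\begin{equation}
\E[T\,\partial F]=\E[T\xi F],
\label{eq:stein}
\end{equation}
because the two derivatives of $T$ cancel.

For matrices, write $\langle T,T'\rangle=\E[F\,\text{tr}(T^\T T')]$. Integrate by parts in $V_i$ or $W_i$ and then apply (\ref{eq:stein}). If $T$ does not involve $V_i$, respectively $W_i$, this gives
\begin{align}
\langle T,V_i\rangle&=\tfrac1d\big\langle T,\,s\Xi(W_i+W_{i+1})+1_{i=k}\,\alpha\xi_av^\T\big\rangle,\label{eq:V}\\
\langle T,W_i\rangle&=\tfrac1N\big\langle T,\,s\Xi^\T(V_{i-1}+V_i)+1_{i=1}\,\beta\xi_be_1^\T\big\rangle.\label{eq:W}
\end{align}

\emph{3) A recursion along the chain.} Let $S=\Xi\Xi^\T/\kappa^2$, and let $P$ be either $P_1=\xi_a(Jv)^\T/\sqrt d$ or $P_2=V_kJ$. Define
\begin{equation*}
m_\ell(i)=\langle S^\ell P,V_i\rangle,\qquad n_\ell=\kappa^{-2}\langle\Xi^\T S^\ell P,\xi_be_1^\T\rangle .
\end{equation*}
For $1\leq i<k$, applying (\ref{eq:V}) and then (\ref{eq:W}) gives
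\begin{multline*}
m_\ell(i)=\varepsilon\big(m_{\ell+1}(i-1)+2m_{\ell+1}(i)+m_{\ell+1}(i+1)\big)\\
+1_{i=1}\,\varepsilon(\beta/s)\,n_\ell .
\end{multline*}
No source term appears at $i=k$. For $P_1$, the term with $\alpha$ vanishes because $v^\T Jv=0$, so $m_\ell(k)=\varepsilon(m_{\ell+1}(k-1)+m_{\ell+1}(k))$. For $P_2$, we have $m_\ell(k)=0$, because $V_k^\T S^\ell V_k$ is symmetric and $J$ is skew-symmetric.

In all other cases $V_i$ is independent of $(S,P)$. Moreover, $P$, $\Xi$, and $\xi_b$ are independent, and $\E\norm P_F^2=2$. The Cauchy--Schwarz inequality gives
\begin{equation*}
|m_\ell(i)|^2\leq\tfrac2d\E\Lambda^{4\ell},\qquad|n_\ell|^2\leq\tfrac4d\E\Lambda^{4\ell+2}.
\end{equation*}
By Lemma~\ref{lm:rm}, $|m_\ell(i)|,|n_\ell|\leq K_1^{\ell+1}/\sqrt d$ for $\ell\leq2d$, where $K_1\geq1$ does not depend on $\varepsilon$. Choose $\varepsilon=1/(8K_1)$. The numbers $\bar m_\ell(i)=\sqrt d\,|m_\ell(i)|/K_1^{\ell+1}$ are at most one, and for $\ell<2d$,
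\begin{equation*}
\bar m_\ell(i)\leq\tfrac12\max_{|i'-i|\leq1,\ i'\leq k}\bar m_{\ell+1}(i')+\tfrac12R\,1_{i=1}.
\end{equation*}
Iterating $d$ times gives $\bar m_\ell(i)\leq R+2^{-d}$ for $\ell\leq d$. Starting from position $i$, the first $i-1$ iterations do not meet the source term. Hence, for $\ell+i\leq d$,
\begin{equation}
\bar m_\ell(i)\leq2^{1-i}\big(\min\{1,R\}+2^{-d}\big).
\label{eq:decay}
\end{equation}

\emph{4) Two expressions for $\psi'$.} Differentiating $a$ and using (\ref{eq:stein}) gives $\psi'=\alpha\sqrt d\,m_0(k)$ with $P=P_1$.

Alternatively, at the angle $\phi+t$, replace $V_k$ by $V_k\ee^{-tJ}$, which has the same law. This keeps $a$ fixed and changes only the term $sV_kW_k^\T$ of $X$. By (\ref{eq:stein}) and (\ref{eq:W}), with $P=P_2$,
\begin{equation*}
\psi'=-s\langle\Xi^\T P_2,W_k\rangle=-\varepsilon d\,m_1(k-1).
\end{equation*}
Apply (\ref{eq:decay}) to both expressions and use $\alpha\leq\kappa G$:
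\begin{align*}
|\psi'|&\leq K2^{-k}\min\{\kappa G,\sqrt d\}\big(\min\{1,R\}+2^{-d}\big)\\
&\leq K2^{-k}(\sqrt h+1)\leq K2^{-k_0}.
\end{align*}
Choose $k_0$ so that this is at most $1/\pi$, and then choose $d_0$.
\end{proof}

\subsection{The Remaining Terms}

\begin{lm}
For $2\leq d\leq N$, there are hard pairs for which $\theta_0^2$ is at least $c$ times any one of
\begin{equation*}
G^2,\ \ R^2,\ \ \sqrt NG^2R,\ \ \sqrt NG^2R^2,\ \ \sqrt dGR,\ \ (\kappa GR)^{4/3}.
\end{equation*}
\label{lm:rest}
\end{lm}
\begin{proof}
Take $X=e_1e_1^\T/(2R)$, $g=Ge_1$, and $\gamma=\pm Re_1$. The two laws differ only in one mean, equal to $\pm1/2$, and $\theta_0=G/2$. Exchanging the roles of $g$ and $\gamma$ gives $\theta_0=R/2$.

The other cases use the following fact. Let $\eta$ be uniform on $\{-1,1\}^n$, and let $z,z'$ be independent standard Gaussian vectors. The two laws of $(\mu_1\eta+z,\pm\mu_2\eta+z')$ are within $1/2$ in total variation if
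\begin{equation}
n\mu_1^2\mu_2^2\leq1/5 .
\label{eq:two}
\end{equation}
Indeed, their densities at $(x,x')$ relative to the product of the marginals are $\prod_i(1\pm\tanh(\mu_1x_i)\tanh(\mu_2x_i'))$. Under the first marginal,
\begin{equation*}
\E\tanh^2(\mu_1x_i)\leq\ee^{-\mu_1^2/2}\,\E[\mu_1z_i\sinh(\mu_1z_i)]=\mu_1^2,
\end{equation*}
and likewise for the second. Each $\chi^2$-divergence is thus at most $\ee^{1/5}-1<1/4$, which proves the fact. Below, $s$ is always chosen to give equality in (\ref{eq:two}).

\emph{Third term.} Take $n=N$, $X=se_1\eta^\T/\sqrt n$, $g=G\eta/\sqrt n$, and $\gamma=\pm Re_1$. Then $s^4R^2=n/5$ and $\theta_0=sGR$.

\emph{Fourth term.} Take $n=N-1$, $v=\col{0,\eta}/\sqrt n$, and
\begin{gather*}
X=se_1(e_1+v)^\T\pm se_2v^\T,\\
g=\pm G(e_1-v)/\sqrt2,\qquad\gamma=R(e_1\mp e_2)/\sqrt2 .
\end{gather*}
Here $a$ and $b$ depend neither on $\eta$ nor on the sign. Then $s^4=n/5$ and $\theta_0=sGR/2$.

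\emph{Fifth term.} Take $n=d$, $X=s[\I\ 0]$, $\gamma=R\eta/\sqrt n$, and $g=\pm G\col{\eta,0}/\sqrt n$. Then $s^4G^2R^2=n/5$ and $\theta_0=sGR$.

\emph{Sixth term.} Use only $n=\lceil d/2\rceil$ rows, and give them i.i.d.\ $\mathcal N(0,s^2/N)$ entries independent of $\eta$. Take $\gamma=R\eta/\sqrt n$, $a=\pm\alpha\eta/\sqrt n$, and $g=X^\dagger a$. Then $\norm g^2$ has the law of $N\alpha^2/(s^2\chi^2_{N-n+1})$. So $\alpha=cGs$ ensures $\norm g\leq G$ with probability at least $0.99$.

Put $t=s^2/(N+s^2)$. Given $(Y,\eta)$, the vector $\hat b$ is $\mathcal N(tY^\T\gamma,(1+tR^2)\I)$ and independent of $\hat a$. With probability at least $0.99$, $t\norm Y\leq Ks^2/\sqrt N$. Let $\mu_1=Ks^2R/\sqrt{Nn}$. On this event, $\hat b$ can be generated by applying the contraction $tRY^\T/(\mu_1\sqrt n)$ to $\mu_1\eta+z$ and adding independent Gaussian noise. Hence (\ref{eq:two}) with $\mu_2=\alpha/\sqrt n$ bounds the total variation by $0.51$. Then $s^6G^2R^2=cNn$ and $\theta_0=\alpha R=csGR$.
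\end{proof}

\section{The Minimax Mean-Squared Error}

The two analyses are now combined. Define
\begin{multline}
\Psi=G^2+R^2+\sqrt NG^2R+\sqrt dGR\\
+(\kappa GR)^{4/3}+\frac{\kappa^2G^2R^2}{\log^2(\ee+h)}.
\label{eq:psi}
\end{multline}
For $R\geq1$, the sum of the second and last terms bounds the others up to a constant. This follows from $h\leq d$ for the first and third terms, and from $h\leq\kappa^2G^2$ for the fourth and fifth. In that case $\sigma^2\Psi$ is of order (\ref{eq:intro}).

\begin{thm}
Let $N\geq d$ and $G,R>0$.
\begin{enumerate}
\item[(a)] Algorithm~\ref{al:1}, with $\rho$ chosen from $(N,d,G,R)$, has MSE at most $K\sigma^2\Psi$ on $\mathcal C(G,R)$.
\item[(b)] If $n_y\lfloor L_0/L'\rfloor\geq2$, then $\text{MSE}^\star\geq c\sigma^2\Psi/\sqrt{L'}$.
\item[(c)] If $R\geq1$ and $L'\leq\min\{L_0/3,\,cd/\log d\}$, then $\text{MSE}^\star\geq c\sigma^2\Psi$.
\end{enumerate}
In particular, $c\sigma^2\Psi\leq\text{MSE}^\star\leq K\sigma^2\Psi$ if $L'=1$ and $d\geq2$, or under the conditions of (c).
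\label{thm:main}
\end{thm}
\begin{proof}
(a) Since $\kappa^2\geq d\geq h$, the first three terms of (\ref{eq:up}) are at most $K\Psi$. There are three cases for the other two.

If $h\geq1$, take $\rho=c\log(\ee+h)\leq d$. Here $\kappa G\geq1$ and $N/\kappa^2=\kappa^2/d$, so the last term of (\ref{eq:up}) is at most $K\ee^{K\rho}\kappa^2G^2R^2/h$. For small $c$ this is at most $K\kappa^2G^2R^2/\sqrt h$. Both terms are therefore at most $K$ times the last term of $\Psi$.

If $h<1$ and $R\geq1$, then $\kappa G<1$, and $\rho=1$ gives the bound $KR^2$.

If $h<1$ and $R<1$, take $\rho=\kappa/t\leq1$, where
\begin{equation*}
t^2=\kappa^2+\frac{\sqrt{NG^2+d}}{GR}+\frac{\kappa^{4/3}}{(GR)^{2/3}}.
\end{equation*}
The two terms are at most $K(G^2R^2t^2+(NG^2+d)/t^2+\kappa^4/t^4)\leq K\Psi$.

(b) Apply Lemmas~\ref{lm:chain} and~\ref{lm:rest} in dimension $d_1\geq d/(2L')$, and realize the pairs by Lemma~\ref{lm:embed}. If $d_1<d_0$, the term $\sqrt NG^2R^2$ takes the place of Lemma~\ref{lm:chain}. Replacing $d$ by $d_1$ reduces each term of $\Psi$ by a factor of at most $\sqrt{2L'}$.

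(c) The term $R^2$ follows as in (b) without loss, so only the last term of $\Psi$ is needed. Time invariance makes every future sample depend on the same coefficients. These coefficients are chosen so that all rows of $Y_f^0$ except row $j$ vanish.

Construct the chain of Lemma~\ref{lm:chain} on the past times $-L_0+L'-1,\dots,-L'$, with zeros at the other past times. Its dimension is $d_2=n_y(L_0-2L'+2)\geq d/3$. The assumption on $L'$ forces $d_2\geq d_0$ when $c$ is small. Replace the recursion in Lemma~\ref{lm:embed} by
\begin{equation*}
y_t=e_{j_0}\gamma^\T\col{y_{t-L_0},\dots,y_{t-L'}}.
\end{equation*}
A past $x\in\mathbb R^{d_2}$ produces the output $\gamma^\T\mathcal S_tx$ at time $0\leq t<L'$, where $\mathcal S_t$ shifts $x$ and pads it with zeros. Require $(\mathcal S_tV)^\T\gamma$ to equal the values in (\ref{eq:sol}) for $t=t_0$, and to vanish for $t\neq t_0$. Then $b$, $\theta$, and the informative data are those of Lemma~\ref{lm:chain}. A solution with $\norm\gamma\leq R$ exists if the Gram matrix $\mathcal G$ of $[\mathcal S_0V\cdots\mathcal S_{L'-1}V]$ satisfies $\norm{\mathcal G-\I}\leq3/4$.

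The matrix $\mathcal G$ is block Toeplitz, so
\begin{equation*}
\norm{\mathcal G-\I}\leq\sup_\phi\norm{V^\T\Theta_\phi V-\I}.
\end{equation*}
Here $\Theta_\phi$ is the Hermitian matrix with blocks $\ee^{\ii\phi(t-t')}\I_{n_y}$ for $|t-t'|<L'$ and zero otherwise. It has trace $d_2$, norm at most $2L'$, and squared Frobenius norm at most $2L'd_2$.

For standard Gaussian $z$, the Hanson--Wright inequality \cite{RV} bounds $\mathbb P(|z^\T Tz-\text{tr}\,T|>x)$ by $2\exp(-c\min\{x^2/\norm T_F^2,x/\norm T\})$. For a fixed unit vector $\zeta\in\mathbb C^{2k}$, it gives $|\bar\zeta^\T V^\T\Theta_\phi V\zeta-1|\leq0.1$ except with probability $2\ee^{-cd/L'}$. Passing to a $1/4$-net of $9^{4k}$ unit vectors loses a factor of two. By Bernstein's inequality for trigonometric polynomials, passing to a grid of $13L'$ angles loses another factor of two. Thus $\norm{\mathcal G-\I}\leq0.4$ except with probability $26L'9^{4k}\ee^{-cd/L'}$. This is at most $0.005$, because $k\leq K\log d$ and $d/L'$ is at least a large multiple of $\log d$.
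\end{proof}

The same rate governs the size of confidence intervals.

\begin{cor}
Let $N\geq d$, and assume either $L'=1$ and $d\geq2$, or the conditions of (c). The interval $\hat{\mathbf y}_j\pm K\sigma\sqrt\Psi$ from (a) has coverage at least $0.95$ on $\mathcal C(G,R)$. Every interval with this coverage has, on some instance, length at least $c\sigma\sqrt\Psi$ with probability at least $1/4$.
\end{cor}
\begin{proof}
The first claim is Chebyshev's inequality. For the second, take the hard pair of largest level in the proof of Theorem~\ref{thm:main}. Under $\mathbb P_+$, the interval contains $\theta_0$ with probability at least $0.94$, and $-\theta_0$ with probability at least $0.34$. It contains both, on an instance of the class, with probability at least $0.27$.
\end{proof}

\begin{rmk}
Let $L'=1$, $d\geq2$, $R\geq1$, and $N\to\infty$. If $\sqrt{Nd}\,G^2\to0$, then (\ref{eq:up}) with $\rho=\sqrt{\kappa G}$ attains (\ref{eq:bench}) up to a factor $1+O(\kappa G)$. If $\sqrt{Nd}\,G^2\to\infty$, no predictor attains it within any constant factor. For example, fix $d$ and let $R=1$ and $G^2=N^{-3/4}$. The worst-case MSE of Algorithm~\ref{al:1} is then at most $(1+o(1))\sigma^2$, while that of (\ref{eq:uni}) grows at least as $\sigma^2N^{1/4}$ by Proposition~\ref{prop:old}.
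\end{rmk}

\begin{rmk}
The choice $\rho=1$ needs neither $G$ nor $R$. It gives MSE at most $K\sigma^2(1+R^2)(1+\sqrt{Nd}\,G^2)$ on all classes at once. For $R\geq1$, this is within a factor $K\log^2(\ee+d)$ of (\ref{eq:intro}).
\end{rmk}

\begin{rmk}
The lower bounds on the MSE persist under the rank condition of the fundamental lemma. An arbitrarily small perturbation of the initial states gives $Y_p^0\Pi$ full row rank and leaves $g$ and $\gamma$ unchanged. By Fatou's lemma, the MSE is lower semicontinuous under this perturbation.
\end{rmk}

\section{Conclusions}

For independent experiments with white Gaussian output noise, the minimax MSE of data-driven prediction has been determined up to absolute constants in the ranges of Theorem~\ref{thm:main}. For $R\geq1$ and many trajectories, the known-$\Gamma$ error of \cite{YIS} is achievable when $\sqrt{Nd}\,G^2$ is small, and out of reach when it is large. A band-limited pseudoinverse with imaginary noise attains the optimal rate in both regimes.

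The constants have not been optimized, and the predictor has not been tested numerically. The lower bounds use free initial states and systems of order $n_yL_0$. The optimal rates for a known small order, for a single long experiment, and for longer horizons are not settled here.

\end{document}
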